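# The Cost of Selection Bias in Density Deconvolution in Periodic Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Biased Data, Measurement Error, Minimax Risk, Lower Bound, Sobolev Spaces.

**Abstract.** We estimate a density on the circle from a biased sample that is observed with additive error. The biasing function and the error law are known. The biasing function is only assumed to be measurable and bounded away from zero and infinity. For the $L_p$ risk over balls of $W_r^N$, with $1\le p,r<\infty$ and integer $N>1/r$, we prove that bias costs at most a constant factor for every error law if and only if $p\le r$. For $p>r$, bias raises a minimax risk $R$ to at most $R^\vartheta$, up to a logarithm, where $\vartheta=(N-\Delta)/(N-\Delta/2)$ and $\Delta=1/r-1/p$. This exponent is best possible when $p\ge2$. For ordinary smooth and supersmooth errors we find the exact order of the risk for all these $p$ and $r$, and it does not depend on the biasing function.

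## Introduction

Let $f$ be a density on $\mathbb T=\mathbb R/\mathbb Z$. A biased sample $Y_1,\dots,Y_n$ is drawn from $gf/\mu$, where $g$ is known and $\mu=\int gf$. We observe
$$Z_i=Y_i+\varepsilon_i \pmod 1,$$
where the errors are i.i.d. with a known law $\nu$ and independent of the $Y_i$. In the standard example of drunken drivers, the chance of arrest depends on the true alcohol level, while the record contains only a measurement of it. As in Wang and Zhou [1], $g$ lies between two positive constants and need not be smooth.

Without errors, such a bias does not change the rate of convergence. Wang and Zhou [1] give the lower bound over Sobolev balls, and [3, 4] give wavelet upper bounds. Efromovich [2] finds the sharp $L_2$ constant for Riemann integrable $g$. The invariance of the rate has a simple cause: keeping $Y_i$ with probability proportional to $1/g(Y_i)$ produces a direct sample. Deconvolution without bias is also well understood; see [5, 6], and [7, 8] for the $L_p$ risk.

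When both effects are present, the weights $1/g(Y_i)$ are unobserved. Deconvolving first and then dividing by $g$ also fails, because $gf$ has no smoothness. We know of no minimax result for this model with a merely measurable $g$.

We determine when bounded bias is still harmless. For $p\le r$ it is harmless under every error law (Theorem 6). For each $p>r$ there is an error law under which an arbitrarily weak bias costs a power of $n$ along a subsequence (Theorem 7). Together these theorems give the exact worst-case exponent when $p\ge2$. For $r<p<2$ they give only bounds on it. For the classical error laws the rates never change (Theorem 8). Our estimators use the parameters of the Sobolev ball; we do not study adaptation.

## Preliminaries

Throughout, $N\in\mathbb N^+$, $1\le p,r<\infty$, $L>0$, and
$$s=N-1/r>0,\qquad \Delta=(1/r-1/p)_+ .$$
The model is unchanged if $g$ is multiplied by a constant, so we assume $1/\kappa\le g\le1$. Put
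$$\mathcal F=\{f\in W_r^N(\mathbb T): f\text{ is a density},\ \|f^{(N)}\|_r\le L\},\qquad R_n(g,\nu)=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|_p .$$
Thus $R_n(1,\nu)$ is the risk without bias. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$, $\asymp$ depend only on $N,r,p,L,\kappa$.

Every $f\in\mathcal F$ has $\|f-1\|_\infty\le L$. Write $F=f/\mu$ and $q=gF$. Both are bounded by $\kappa(1+L)$, and $Z_i$ has density $\nu*q$. It suffices to estimate $F$. Indeed $\int F\ge1$, so $\hat f=\hat F/\max(1,\int\hat F)$ satisfies $\|\hat f-f\|_p\le(2+L)\|\hat F-F\|_p$.

Let $e_m(x)=e^{2\pi imx}$. We write $u[m]$ and $\nu[m]$ for Fourier coefficients, and $|x|$ for the distance to $0$ in $\mathbb T$. Fix a smooth even $\phi$ with $0\le\phi\le1$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. For $B\ge1$, let $P_B$ denote both the Fourier multiplier $\phi(m/B)$ and its kernel. By Poisson summation, this kernel is $O(B(1+B|x|)^{-a})$ for every $a$, and the same holds for any Schwartz symbol. With $\Phi_B(x)=B(1+B|x|)^{-4}$ we have the standard bounds
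$$|P_Bu-u|\lesssim B^{-N}\Phi_B*|u^{(N)}|,\qquad \Phi_B*\Phi_B\lesssim\Phi_B,\qquad \|\Phi_B*u\|_p\lesssim B^{\Delta}\|u\|_r. \tag{1}$$

We quote two results.

**Lemma 1** (Fano and Varshamov–Gilbert, [9]). Let $J\ge2$, and let $f_0,\dots,f_J\in\mathcal F$ be at mutual $L_p$ distance at least $\rho$. If their sample laws satisfy $\mathrm{KL}(\mathbb P_i,\mathbb P_0)\le(\ln J)/10$ for all $i$, then the minimax risk is at least $c\rho$. Also, for $m\ge8$, the cube $\{0,1\}^m$ contains $0$ and at least $2^{m/8}$ further points, all at mutual Hamming distance at least $m/8$.

**Lemma 2** (Uniform uncertainty principle, [10, 11]). Fix $a<1$ and let $Q^{-a}\le\eta\le1/2$. Put each element of $\mathbb Z_Q$ in $\Omega$ independently with probability $\eta$. Let $\Pi_\Omega$ be the orthogonal projection of $\mathbb C^Q$ onto the vectors whose discrete Fourier transform is supported in $\Omega$. With probability tending to one as $Q\to\infty$, every $z$ with at most $\eta Q/\ln^7Q$ nonzero entries satisfies
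$$\tfrac12\eta|z|_2^2\le|\Pi_\Omega z|_2^2\le\tfrac32\eta|z|_2^2 .$$

The next lemma replaces inverse weighting. The operator $T_B$ repeatedly restores the mass removed by the selection and smooths the result, much like the extrapolation algorithm of [12]. We localize it by the weight argument of Combes and Thomas [13].

**Lemma 3.** Let $Vu=P_B((1-g)u)$ and $T_B=\sum_{k\ge0}V^k=(I-V)^{-1}$ on $L_2$. Then $T_B-I$ has a kernel bounded by $C\Phi_B(x-y)$, and its range consists of trigonometric polynomials of degree less than $B$. For bounded $u$ and $1\le\rho\le\infty$ we have $\|T_Bu\|_\rho\asymp\|u\|_\rho$, and
$$T_BP_B(gu)-u=T_B(P_Bu-u). \tag{2}$$

**Proof.** The series converges because $\|V\|_{2\to2}\le1-1/\kappa$. Identity (2) follows by applying $I-V$ to both sides. The claim about the range follows from $T_B-I=VT_B$.

Fix $y$ and put $w(z)=(1+\epsilon B|z-y|)^4$, with $0<\epsilon\le1$. Then
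$$|w(z)/w(z')-1|\le\epsilon(1+B|z-z'|)^4 .$$
Schur's test gives $\|wP_Bw^{-1}-P_B\|_{2\to2}\le C\epsilon$. Choose $\epsilon=\epsilon(\kappa)$ so that $\|wVw^{-1}\|_{2\to2}\le1-1/(2\kappa)$. Then $\|wT_Bw^{-1}\|_{2\to2}\le2\kappa$.

Now $T_B-I=V+VT_BV$. The kernel of $V$ has the required bound. That of $VT_BV$ at $(x,y)$ is at most
$$\|P_B(x-\cdot)/w\|_2\cdot2\kappa\,\|wP_B(\cdot-y)\|_2\lesssim B/w(x)\lesssim\Phi_B(x-y).$$
So $T_B$ and its inverse $I-V$ are both bounded on every $L_\rho$. ∎

Let $B\le n$, and suppose $\nu[m]\ne0$ for $|m|<B$. Define
$$k_B=\sum_{|m|<B}\frac{\phi(m/B)}{\nu[m]}e_m,\qquad \hat F_B=T_B\Big(\frac1n\sum_{i=1}^nk_B(\cdot-Z_i)\Big),\qquad \sigma_B^2=\frac1n\sum_{|m|<B}|\nu[m]|^{-2}.$$

**Lemma 4.** Let $F_B=E\hat F_B$. For all $x\in\mathbb T$, $y>0$ and $k\ge1$,
$$|F_B-F|\lesssim B^{-N}\Phi_B*|f^{(N)}|, \tag{3}$$
$$\mathbb P\Big(|\hat F_B(x)-F_B(x)|>C\sigma_B\big(\sqrt y+y\sqrt{B/n}\big)\Big)\le2e^{-y},\qquad \big(E\|\hat F_B-F_B\|_k^k\big)^{1/k}\le Ck\sigma_B. \tag{4}$$
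In particular, $R_n(g,\nu)\lesssim B^{\Delta-N}+\sigma_B$.

**Proof.** We have $F_B=T_BP_B(gF)$, so (3) follows from (1), (2) and the kernel bound.

Next, $\|k_B\|_2\le\sqrt n\,\sigma_B$ and $\|k_B\|_\infty\le\sqrt{2Bn}\,\sigma_B$ up to an absolute constant. The functional $u\mapsto T_Bu(x)$ is a measure of bounded total variation. Hence $z\mapsto T_B(k_B(\cdot-z))(x)$ obeys the same two bounds, up to constants. Since $Z_i$ has a bounded density, Bernstein's inequality gives the tail bound, and integration gives the moment bound. ∎

The last lemma is used only for Theorem 7. Part (ii) is of the type known from $\Lambda(p)$ sets [14] and compressed sensing, and its proof uses the block decomposition of [15]. For finite $S\subset\mathbb Z$, write $D_S=\sum_{m\in S}e_m$.

**Lemma 5.** Fix $0<\alpha<1$. Let $K,M\ge3$ be integers, with $H=KM$ sufficiently large. Put $\ell=\ln H$ and
$$\mathcal M=\{H+i+4Ml:0\le i<M,\ 0\le l<K\}\subset[H,5H).$$
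Then $|\mathcal M|=H$ and $\|D_{\mathcal M}\|_1\lesssim\ell^2$. Moreover, there are $S\subset\mathcal M$ and $\eta\in(0,1)$ such that

(i) $\|\eta^{-1}D_S-D_{\mathcal M}\|_\infty\le\ell H^{1-\alpha}$;

(ii) $\|v\|_\rho\lesssim\ell^7(1+H^{\alpha-1/\rho})\|v\|_1$ for $2\le\rho<\infty$ and every $v$ with spectrum in $S$.

**Proof.** We have $|D_{\mathcal M}(x)|=|d_M(x)d_K(4Mx)|$, where $d_M=\sum_{0\le i<M}e_i$. On $[i/(4M),(i+1)/(4M)]$, with $-2M\le i<2M$, the first factor is $O(M/(1+|i|))$. The modulus of the second has integral $O(\ell/M)$ there. Summing gives the $L_1$ bound.

Let $Q=5H$, define $\eta$ by $\eta/(1-\eta)=H^{2\alpha-1}$, and put $\eta_*=\min(\eta,1-\eta)\asymp H^{-|2\alpha-1|}$. Select each element of $\{0,\dots,Q-1\}$ independently with probability $\eta$ to form $S_0$. Let $S=S_0\cap\mathcal M$. Bernstein's inequality on a grid of mesh $H^{-3}$ shows that, with probability tending to one,
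$$\|D_S-\eta D_{\mathcal M}\|_\infty\lesssim\sqrt{H\eta(1-\eta)\ell}.$$
This gives (i).

Apply Lemma 2 to $S_0$ if $\eta\le1/2$, and to its complement otherwise. Put $k=\lfloor\eta_*Q/(2\ln^7Q)\rfloor$. With probability tending to one, every submatrix of $\Pi_{S_0}-\eta I$ with at most $k$ rows and $k$ columns has norm at most $\eta_*/2$. Fix an outcome with both properties.

Let $v$ have spectrum in $S$, with $\|v\|_1=1$. For fixed $x$, put $z=(v(x+l/Q))_{l\in\mathbb Z_Q}$. Then $\Pi_{S_0}z=z$ and $|z|_1\le Q\|v\|_1+\|v'\|_1\lesssim H$. Split the coordinates into blocks $E_0,E_1,\dots$ of size $k$ (the last may be smaller), in decreasing order of $|z_l|$. Then
$$(1-\eta)|z_{E_0}|_2\le\frac{\eta_*}2\sum_{i\ge0}|z_{E_i}|_2\le\frac{\eta_*}2\big(|z_{E_0}|_2+k^{-1/2}|z|_1\big).$$
Since $\eta_*\le1-\eta$,
$$|z_{E_0}|_2\le\frac{\eta_*}{1-\eta}k^{-1/2}|z|_1\lesssim\ell^{7/2}H^\alpha .$$
Outside $E_0$ we have $|z_l|\le k^{-1/2}|z_{E_0}|_2\lesssim\ell^7/(1-\eta)=\ell^7(1+H^{2\alpha-1})$. Therefore
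$$Q^{-1/\rho}|z|_\rho\lesssim\ell^{7/2}H^{\alpha-1/\rho}+\big(\ell^7(1+H^{2\alpha-1})\big)^{1-1/\rho}.$$
For $\rho\ge2$ we have $(2\alpha-1)(1-1/\rho)\le\alpha-1/\rho$. Integrating the $\rho$-th power over $x$ proves (ii). ∎

## Main results

For an arbitrary error law define, with $1/0=\infty$,
$$B_n=\min\Big\{B\in\mathbb N^+:\ B^{2N}\sum_{m=1}^B|\nu[m]|^{-2}\ge n\Big\}.$$

**Theorem 6.** Let $\nu$ be any probability measure on $\mathbb T$, let $g$ be measurable with $1/\kappa\le g\le1$, and put $R=R_n(1,\nu)$. The following bounds hold with constants independent of $n$, $g$ and $\nu$.

(a) If $p\le r$, then $R_n(g,\nu)\lesssim R\asymp B_n^{-N}$.

(b) If $p>r$, then
$$R_n(g,\nu)\lesssim R^{\vartheta}\ln(2+1/R),\qquad \vartheta=\frac{N-\Delta}{N-\Delta/2}.$$

**Proof of Theorem 6:** Firstly, we prove that for all $p$ and $r$,
$$R\gtrsim B_n^{-N}\gtrsim n^{-1/2}. \tag{5}$$
The second inequality holds because $B_n\le\lceil n^{1/(2N+1)}\rceil$. The first is a version of Assouad's argument [9].

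Write $B=B_n$. By its definition, there are $\tau_1,\dots,\tau_B\ge0$ with
$$n\tau_m^2|\nu[m]|^2\le1,\qquad \sum_m\tau_m^2=B^{-2N}.$$
For independent uniform signs $\omega_m$, put $u_\omega=\sum\omega_m\tau_m\cos(2\pi mx)$ and $f_\omega=1+c_0u_\omega$, where $c_0\le1/4$. Since $\sum\tau_m\le1$, each $f_\omega$ is a density bounded below by $1/2$. Changing one sign changes the sample law by at most $4c_0^2$ in KL divergence, and so by at most $1/2$ in total variation.

Draw $\omega'$ from the posterior, independently of $\omega$ given the data. It is a randomized estimator, so $\mathbb P(\omega'_m\ne\omega_m)\ge1/4$. Hence $W=B^N(u_\omega-u_{\omega'})$ satisfies $E\|W\|_2^2\ge1/2$. Khintchine's inequality gives $E\|W\|_4^4\lesssim1$ and $E\|u_\omega^{(N)}\|_r^r\lesssim1$.

The event $\mathcal A=\{f_\omega,f_{\omega'}\in\mathcal F\}$ therefore has probability at least $1-Cc_0^r$. For small $c_0$, the Cauchy–Schwarz and Hölder inequalities give
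$$\tfrac14\le E\|W\|_2^21_{\mathcal A}\le(E\|W\|_11_{\mathcal A})^{2/3}(E\|W\|_4^4)^{1/3}.$$
The pairs $(\omega,\text{data})$ and $(\omega',\text{data})$ have the same law. By the triangle inequality, $2R\ge c_0B^{-N}E\|W\|_11_{\mathcal A}$, which proves (5).

The minimality of $B_n$ gives $\sigma_{B_n}\lesssim B_n^{-N}$. Lemma 4 and (5) now prove (a).

Next, we prove (b) by simulating a sample from the problem without bias. Since $R_n(g,\nu)\le L$, we may assume that $R$ is small. Then $n$ is large by (5). Put $y=\ln(1/R)$.

Compute $\hat F_{B_n}$ from the first $\lfloor n/2\rfloor$ observations. Among the functions $f_1/\int gf_1$ with $f_1\in\mathcal F$, choose $\tilde F$ whose $L_r$ distance to $\hat F_{B_n}$ is within $R$ of the infimum. By (3), (5) and the moment bound in (4) with $k=y$,
$$\|\tilde F-F\|_r\le CRy\quad\text{with probability at least }1-R. \tag{6}$$
The function $\tilde q=g\tilde F$ is a density bounded by $\kappa(1+L)$.

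Let $H=R^{-2/(2N-\Delta)}$, so that $H^{\Delta-N}=H^NR^2=R^\vartheta$. Let $G_H$ be convolution with the wrapped Gaussian whose Fourier coefficients are $e^{-(m/H)^2}$. Put
$$t=\frac{c_1}{H^NRy}=\frac{c_1R^{1-\vartheta}}y,\qquad f^*=1+tG_H(q-\tilde q).$$
For small $c_1$ we have $t\le1/4$ and $t\tilde q\le1$, so $f^*$ is a density. Since $\|(G_Hu)^{(N)}\|_r\lesssim H^N\|u\|_r$, a small $c_1$ also ensures $f^*\in\mathcal F$ on the event (6). Moreover,
$$\nu*f^*=t\,G_H(\nu*q)+\big(1-t\,G_H(\nu*\tilde q)\big).$$
The bracket is a known nonnegative function of integral $1-t$. We can sample from $G_H(\nu*q)$ by adding Gaussian noise to an unused observation.

Thus, given the first half of the data, we can simulate $n$ independent draws from $\nu*f^*$. This takes a $\mathrm{Binomial}(n,t)$ number of unused observations. They run out with probability at most $e^{-n/8}\lesssim R$.

Apply to the simulated sample an estimator $\hat f^*$ whose maximal risk without bias is at most $2R$. Let $Q_H$ be the multiplier $\phi(m/H)e^{(m/H)^2}$. It is uniformly bounded on $L_p$, and $Q_HG_H=P_H$. Set
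$$\hat F=T_H\big(P_H\tilde q+t^{-1}Q_H(\hat f^*-1)\big).$$
By (2),
$$\hat F-F=T_H(P_HF-F)+t^{-1}T_HQ_H(\hat f^*-f^*).$$
Truncate $\hat F$ to $[0,\kappa(1+L)]$, and set it to $1$ if the observations run out. The two exceptional events then contribute $O(R)$. The risk is at most $C(H^{\Delta-N}+R/t+R)\lesssim R^\vartheta y$. ∎

The loss in (b) does occur. For $p>r$ put
$$\lambda=\begin{cases}1,&p\ge2,\\[2pt] \dfrac{\Delta}{1/r-1/2},&p<2,\end{cases}\qquad \delta=\frac{\Delta}{1+\lambda},\qquad \vartheta'=\frac{N-\Delta}{N-\delta}<1 .$$
Note that $\vartheta'=\vartheta$ when $p\ge2$.

**Theorem 7.** Let $p>r$ and $\kappa>1$. There exist a continuous $g$ with $1/\kappa\le g\le1$, an error law $\nu$, and $a>0$ such that, along a sequence $n\to\infty$,
$$R_n(1,\nu)\le n^{-a+o(1)},\qquad R_n(g,\nu)\ge n^{-a\vartheta'-o(1)}.$$
The law $\nu$ has a continuous positive density and no vanishing Fourier coefficient.

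So the comparison in Theorem 6(a) fails for every $p>r$, and for $p\ge2$ the exponent in Theorem 6(b) cannot be increased. For example, over $W_1^2$ with the $L_2$ risk, the exact worst-case exponent is $6/7$.

**Proof of Theorem 7:** We build a set $U$ of frequencies that is too irregular to carry a tall spike of bounded Sobolev norm. The error law will hide $U$. We then choose $g$ so that its product with a small cosine cancels the visible part of a spike.

*One scale.* For a large integer $K$, put $M=\lfloor K^{N/\delta-1}\rfloor$ and $H=KM$. Then $M^{-N}\sim H^{\delta-N}$. Apply Lemma 5 with $\alpha=1/r-\delta\in(1/p,1)$.

Every $v$ with spectrum in $S$ satisfies $\|v\|_p\lesssim\ell^7H^\delta\|v\|_r$. For $p\ge2$ this holds because $\alpha-1/p=\delta$. For $p<2$, use $\|v\|_p\le\|v\|_2^\lambda\|v\|_r^{1-\lambda}$ and $\lambda(\alpha-1/2)=\delta$.

Let $U=\{\pm M\}\cup(\pm S\pm M)$, with all four choices of sign. Then $U\subset\{M\le|m|\le5H\}$. We claim that
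$$\|w\|_p\lesssim\ell^9H^{\delta-N}\|w^{(N)}\|_r\quad\text{whenever $w$ has spectrum in }U. \tag{7}$$
Indeed, $|w[\pm M]|\le M^{-N}\|w^{(N)}\|_r$. The four sets $\pm\mathcal M\pm M$ are disjoint and lie in $\{|m|\ge H/2\}$. So the rest of $w$ is the sum of the four pieces $v=w*D_{\pm\mathcal M\pm M}$. Each has $P_{H/2}v=0$, and (1) gives $\|v\|_r\lesssim\ell^2H^{-N}\|w^{(N)}\|_r$. After a modulation and possibly a conjugation, each has spectrum in $S$. This proves (7).

Now put $A=\ell^{-2}H^{-s-1}$ and
$$h=A\operatorname{Re}D_{\mathcal M},\qquad \gamma=M^NA\operatorname{Re}(\eta^{-1}D_S-D_{\mathcal M}),\qquad u=\cos(2\pi Mx)\Big(M^{-N}+\frac h{1+\gamma}\Big).$$
Since $s+\alpha=N-\delta$, Lemma 5(i) gives $\|\gamma\|_\infty\le2/\ell$. The function
$$(1+\gamma)u=\cos(2\pi Mx)\big(M^{-N}+A\eta^{-1}\operatorname{Re}D_S\big) \tag{8}$$
has spectrum in $U$.

The bounds $\|D_{\mathcal M}\|_1\lesssim\ell^2$ and $\|D_{\mathcal M}\|_\infty=H$ give $\|h\|_r\lesssim H^{-N}$. By Bernstein's inequality for trigonometric polynomials, $\|h^{(i)}\|_r\lesssim H^{i-N}$ for $i\le N$, and the $i$-th derivative of $\cos(2\pi Mx)/(1+\gamma)$ is $O(H^i)$. On $|x|\le1/(30H)$ we have $h\ge AH/2$ and $\cos(2\pi Mx)\ge1/2$. Consequently,
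$$\|u\|_\infty+\max_{i\le N}\|u^{(i)}\|_r\lesssim1,\qquad \|u\|_1\lesssim H^{\delta-N},\qquad \|u\|_p\gtrsim\ell^{-2}H^{\Delta-N}. \tag{9}$$
Finally, fix an integer $t>N/(N-\Delta)$, and put $B=H^t$ and $n=B^{2N+6}$.

*All scales.* Carry out this construction for $K_1<K_2<\cdots$, and mark the objects of stage $k$ by the index $k$. Put $g_k=\prod_{i\le k}(1+\gamma_i)$ and $g_0=1$. Choose $K_{k+1}$ so large that
$$M_{k+1}>B_k,\qquad \ell_{k+1}\ge2^kn_k,\qquad \max_{i\le N}\|(1/g_k)^{(i)}\|_\infty\le\ell_{k+1}^{1/2}. \tag{10}$$
Here $B_k=H_k^t$. Then $g_k$ converges uniformly to a continuous $g$, and $\|g/g_k-1\|_\infty=o(1/n_k)$. If $K_1$ is large, all $g_k$ lie in $[1/2,2]$ and $\max g/\min g\le\kappa$. Dividing $g$ by its maximum does not change the model, so we omit this normalization.

Define $\nu[0]=1$ and, for $m\neq0$,
$$\nu[m]=\tfrac18e^{-|m|}\ \text{ if }m\in\textstyle\bigcup_kU_k,\qquad \nu[m]=\tfrac18m^{-2}\ \text{ otherwise}.$$
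This gives a continuous density with values in $[1/2,3/2]$. Fix a large $k$ and drop the index.

*The risk without bias.* Let $O=\{|m|<B\}\setminus U$. By (10), $\nu[m]\ge B^{-2}/8$ on $O$. For $m\in O$ put $\hat\theta_m=(n\nu[m])^{-1}\sum_ie_{-m}(Z_i)$, and let
$$\zeta=n^{-1/2}+\sum_{m\in O}|\hat\theta_m-f[m]|.$$
Then $E\zeta\lesssim B^3n^{-1/2}=B^{-N}$.

Choose $\hat f\in\mathcal F$ to minimize $\sum_O|\hat\theta_m-\hat f[m]|$ up to $n^{-1/2}$, and put $w=\hat f-f$. Then $\sum_O|w[m]|\le2\zeta$. Split $P_Bw=w_O+w_U$ according to the spectrum. We have $\|w_O\|_\infty\le2\zeta$ and $\|w_U^{(N)}\|_r\lesssim1+B^N\zeta$. By (1) and (7),
$$R_n(1,\nu)\lesssim B^{\Delta-N}+B^{-N}+\ell^9H^{\delta-N}\lesssim\ell^9H^{\delta-N}.$$

*The risk with bias.* Let $\tilde u=u/(\ell g_{k-1})$ and $f_1=(1+\tilde u)/\int(1+\tilde u)$. By (9) and (10), $f_1\in\mathcal F$ for large $k$. Since $\delta<\Delta$,
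$$\|f_1-1\|_p\gtrsim\|\tilde u\|_p-\|\tilde u\|_1\gtrsim\ell^{-3}H^{\Delta-N}.$$
On the other hand, $g\tilde u=\ell^{-1}(1+\gamma)u\cdot g/g_k$. By (8),
$$\|\nu*(g\tilde u)\|_1\lesssim e^{-M}+\|g/g_k-1\|_\infty=o(1/n).$$
The same bound holds for $|\int g\tilde u|$. Hence the laws of the whole sample under the densities $1$ and $f_1$ are at total variation distance $o(1)$. Le Cam's two-point bound gives $R_n(g,\nu)\gtrsim\ell^{-3}H^{\Delta-N}$.

The theorem follows with $a=(N-\delta)/(t(2N+6))$. ∎

This cannot happen for the usual error laws, whatever the values of $p$ and $r$.

**Theorem 8.** The following hold for $n\ge2$, uniformly over measurable $g$ with $1/\kappa\le g\le1$. The constants may also depend on those in the assumption on $\nu$.

(a) If $|\nu[m]|\asymp|m|^{-\beta}$ for $m\ne0$, where $\beta\ge0$, then
$$R_n(g,\nu)\asymp\max\Big\{\Big(\frac{\ln n}n\Big)^{\frac{N-1/r+1/p}{2(N+\beta-1/r)+1}},\ n^{-\frac N{2(N+\beta)+1}}\Big\}.$$

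(b) If $e^{-a_1|m|^\beta}\lesssim|\nu[m]|\lesssim e^{-a_2|m|^\beta}$, where $a_1,a_2,\beta>0$, then
$$R_n(g,\nu)\asymp(\ln n)^{-(N-\Delta)/\beta}.$$

For $\beta=0$, the rate in (a) is the one in [1]. The upper bounds also hold on the real line for densities in a ball of $W_r^N(\mathbb R)$ supported in $[0,1]$, since the observations can be reduced modulo 1.

**Proof of Theorem 8:** By monotonicity in $n$, we may assume that $n$ is large.

Firstly, we prove the lower bounds. We pass the two families of hypotheses used in [1] through $T_B$. Let $\psi_{jk}$, $0\le k<2^j$, be the periodized Meyer wavelets. Their spectra lie in $2^j/3\le|m|\le2^{j+2}/3$, and
$$\Big\|\sum_kc_k\psi_{jk}\Big\|_\rho\asymp2^{j(1/2-1/\rho)}|(c_k)|_\rho,\qquad 1\le\rho\le\infty .$$

For $h=\sum_kc_k\psi_{jk}$ put $u=T_Bh$, with $B=2^{j-1}$. By Lemma 3, $\|u\|_\rho\asymp\|h\|_\rho$ and $\|u^{(N)}\|_r\lesssim2^{jN}\|h\|_r$. For $|m|\le2^{j-2}$, the equation $u-P_B((1-g)u)=h$ gives
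$$(gu)[m]=h[m]=0 .$$
Thus $u$ is smooth, although $gu$ has no low frequencies. In particular, $\int gu=0$.

Suppose $\|u\|_\infty\le1/2$ and $\|u^{(N)}\|_r\le L/2$. Then $f_u=(1+u)/\int(1+u)$ belongs to $\mathcal F$. Since $1+u=f_u\int g/\int gf_u$, any two such functions satisfy $\|f_{u_1}-f_{u_2}\|_p\gtrsim\|u_1-u_2\|_p$. Under $f_u$, the observations have density $(\nu*g+\nu*(gu))/\int g$. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}(\mathbb P_u,\mathbb P_0)\lesssim n\|h\|_2^2\sup_{|m|>2^{j-2}}|\nu[m]|^2 .$$

Take $c_0$ small, and use the following two families, each together with $h=0$.

- The functions $h=c_02^{-j(s+1/2)}\psi_{jk}$ give $2^j$ hypotheses, separated by a multiple of $2^{-j(s+1/p)}$.
- The functions $h=c_02^{-j(N+1/2)}\sum_k\omega_k\psi_{jk}$, with $\omega$ in the Varshamov–Gilbert set, give at least $2^{2^j/8}$ hypotheses, separated by a multiple of $2^{-jN}$.

In case (a), Lemma 1 applies to the first family with $2^j\asymp(n/\ln n)^{1/(2s+2\beta+1)}$, and to the second with $2^j\asymp n^{1/(2N+2\beta+1)}$. In case (b), it applies to both with $2^j$ a large multiple of $(\ln n)^{1/\beta}$. This proves the lower bounds.

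Next, we prove the upper bounds. For (b), use Lemma 4 with $B$ a small multiple of $(\ln n)^{1/\beta}$. For (a) with $p\le r$, use Theorem 6(a). It remains to treat (a) with $p>r$.

Put $b=\beta+1/2$, and choose
$$2^{j_0}\asymp n^{1/(2N+2b)},\qquad 2^{j_1}\asymp(n/\ln n)^{1/(2s+2b)}.$$
The claimed rate is of order $2^{-j_0N}+2^{-j_1(s+1/p)}$.

Let $\hat d_j=\hat F_{2^j}-\hat F_{2^{j-1}}$, $d_j=E\hat d_j$ and $\xi_j=\hat d_j-d_j$. Following [16], take thresholds $t_j=A2^{jb}\sqrt{(j-j_0)/n}$, with $A$ a large constant. Define, pointwise,
$$\hat F=\hat F_{2^{j_0}}+\sum_{j_0<j\le j_1}\operatorname{sign}(\hat d_j)(|\hat d_j|-t_j)_+ .$$
With $\Sigma=\sum_{j_0<j\le j_1}\min(|d_j|,t_j)$, we have
$$|\hat F-F|\le|\hat F_{2^{j_0}}-F_{2^{j_0}}|+\sum_{j_0<j\le j_1}(|\xi_j|-t_j)_++|F_{2^{j_1}}-F|+2\Sigma .$$

We have $\sigma_{2^j}\asymp2^{jb}n^{-1/2}$ and $2^{j_1}\ln n/n\to0$. So (4) and the Cauchy–Schwarz inequality give
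$$E\|(|\xi_j|-t_j)_+\|_p\lesssim2^{jb}n^{-1/2}e^{-cA^2(j-j_0)}.$$
For large $A$, the first two terms therefore contribute $O(2^{-j_0N})$. By (3), the third contributes $O(2^{-j_1(s+1/p)})$.

It remains to bound $\Sigma$. By (3), $\|d_j\|_r\lesssim2^{-jN}$, so
$$\|\Sigma\|_p\lesssim\sum_{j_0<j\le j_1}t_j^{1-r/p}2^{-jNr/p}.$$
Also $t_j\le t2^{jb}$, with $t\asymp\sqrt{\ln n/n}\asymp2^{-j_1(s+b)}$. The sum is $O(2^{-j_0N})$ if $bp<r(N+b)$, and $O(2^{-j_1(s+1/p)})$ if $bp>r(N+b)$.

Finally, let $bp=r(N+b)$. Then $t^{1-r/p}\asymp2^{-j_1(s+1/p)}$, so we must show that $\|\Sigma\|_p^p\lesssim t^{p-r}$. Put $\rho=r(s+b)=bp-1$, let $\pi(dy)=|f^{(N)}(y)|^r\,dy$, and define for $j\ge0$
$$m_j(x)=\int(1+2^j|x-y|)^{-4}\,\pi(dy),\qquad E_j=\{m_j>t^r2^{j\rho}\}.$$
By (3) and Jensen's inequality, $|d_j|\lesssim2^{-js}m_j^{1/r}$. Also $m_j$ decreases in $j$.

Let $J(x)$ be the first $j$ with $x\notin E_j$. Bound the terms of $\Sigma$ by $t_j$ for $j\le J(x)$, and by $|d_j|$ afterwards. Both sums are geometric, so $\Sigma(x)\lesssim t2^{bJ(x)}$. Hence
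$$\|\Sigma\|_p^p\lesssim t^p\Big(1+\sum_j2^{j(\rho+1)}|E_j|\Big). \tag{11}$$

Let $\mathcal N_j(a)$ count the dyadic intervals $I$ of length $2^{-j}$ with $\pi(I)>a2^{j\rho}$. Over all $j$, these intervals form a finite tree with disjoint leaves. Charge each interval to a leaf inside it. The weights $2^{j\rho}$ decrease geometrically towards the root, so
$$\sum_j2^{j\rho}\mathcal N_j(a)\lesssim\pi(\mathbb T)/a\le L^r/a .$$

Moreover, $m_j(x)\le C_0\max_I(1+2^j\operatorname{dist}(x,I))^{-2}\pi(I)$, where $I$ runs over the dyadic intervals of length $2^{-j}$. So for each $x\in E_j$ there is an $l\ge0$ such that $x$ lies within $2^{l+1-j}$ of an interval counted by $\mathcal N_j(4^lt^r/C_0)$. Therefore
$$\sum_j2^{j(\rho+1)}|E_j|\lesssim\sum_{l\ge0}2^l\sum_j2^{j\rho}\mathcal N_j(4^lt^r/C_0)\lesssim t^{-r}.$$
Together with (11), this completes the proof. ∎

The comparison in Theorem 6(a) cannot be reversed. Bias can move hidden frequencies to visible ones, as structured illumination does in microscopy [17].

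**Proposition 9.** Let $p=r=2$, let $\nu$ be uniform on $\{0,1/2\}$, and let
$$g(x)=\tfrac12+\tfrac14\sum_{k\ge1}k^{-2}\cos(2\pi m_kx),\qquad m_k=4^k+k .$$
Then $R_n(1,\nu)\gtrsim1$, while $R_n(g,\nu)\lesssim(\ln^4n/n)^{N/(2N+1)}$ for $n\ge2$.

**Proof.** Since $\nu[1]=0$, we have $B_n=1$, and (5) gives the first claim.

For $|m|\le n$, choose $k\in\{\lceil\ln n\rceil+1,\lceil\ln n\rceil+2\}$ with $m_k+m$ even. Then $\nu[m_k+m]=1$. Since $|F[l]|\lesssim|l|^{-N}$ for $l\ne0$,
$$q[m_k+m]=\frac{F[m]}{8k^2}+O(4^{-kN}).$$
Thus $8k^2$ times the empirical Fourier coefficient at $m_k+m$ estimates $F[m]$ with mean squared error $O(\ln^4n/n)$. Keeping the frequencies $|m|\le(n/\ln^4n)^{1/(2N+1)}$ and taking the real part proves the second claim. ∎

## References

[1] J. Wang, Y. Zhou. The lower bound of density estimation for biased data in Sobolev spaces.

[2] S. Efromovich. Density estimation for biased data. *Ann. Statist.*, 32 (2004) 1137–1161.

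[3] C. Chesneau. Wavelet block thresholding for density estimation in the presence of bias. *J. Korean Statist. Soc.*, 39 (2010) 43–53.

[4] J. Wang, M. Wang, Y. Zhou. Nonlinear wavelet density estimation for biased data in Sobolev spaces. *J. Inequal. Appl.*, 2013:308.

[5] R. J. Carroll, P. Hall. Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.*, 83 (1988) 1184–1186.

[6] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19 (1991) 1257–1272.

[7] I. M. Johnstone, G. Kerkyacharian, D. Picard, M. Raimondo. Wavelet deconvolution in a periodic setting. *J. R. Stat. Soc. B*, 66 (2004) 547–573.

[8] R. Li, Y. Liu. Wavelet optimal estimations for a density with some additive noises. *Appl. Comput. Harmon. Anal.*, 36 (2014) 416–433.

[9] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

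[10] E. J. Candès, T. Tao. Near-optimal signal recovery from random projections: universal encoding strategies? *IEEE Trans. Inform. Theory*, 52 (2006) 5406–5425.

[11] M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61 (2008) 1025–1045.

[12] A. Papoulis. A new algorithm in spectral analysis and band-limited extrapolation. *IEEE Trans. Circuits Syst.*, 22 (1975) 735–742.

[13] J. M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34 (1973) 251–270.

[14] J. Bourgain. Bounded orthogonal systems and the $\Lambda(p)$-set problem. *Acta Math.*, 162 (1989) 227–245.

[15] E. J. Candès, J. Romberg, T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 59 (2006) 1207–1223.

[16] B. Delyon, A. Juditsky. On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.*, 3 (1996) 215–228.

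[17] M. G. L. Gustafsson. Surpassing the lateral resolution limit by a factor of two using structured illumination microscopy. *J. Microscopy*, 198 (2000) 82–87.
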